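# A short proof of the efficiency of 1-D projections in network tomography

Claude

*Autonomous unpublished manuscript*

**Abstract:** Network tomography infers the internal behavior of a network from aggregated measurements. Chen and Cao showed that, in the Gaussian tomography model, the marginal likelihoods of one-dimensional projections chosen by a maximum correlation rule yield an estimator that is asymptotically as efficient as maximum likelihood. This paper gives a short proof of their theorem. We observe that the squared projections are, up to constants, the components of the full score, and that all the marginal likelihoods can be maximized at the same point. For large samples the estimation error is therefore exactly the average score multiplied by the inverse Fisher information, and the theorem follows from the central limit theorem. The proof needs no theory of M-estimators, sandwich covariance, matrix calculus or formula for fourth moments. We also justify the use of estimated projections.

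## 1. Introduction

Link delays and origin-destination traffic in a large network are difficult to measure, whereas sums of them, such as path delays and link loads, are readily available. Network tomography [2, 12] (see [3] for a survey) describes this situation by the model

$$\mathbf Y=A\mathbf X, \tag{1}$$

where $\mathbf X=(X_1,\ldots,X_I)^T$ is hidden and has independent components, $\mathbf Y=(Y_1,\ldots,Y_J)^T$ is observed, and $A$ is a known routing matrix. One wishes to recover the law of $\mathbf X$ from $n$ independent copies of $\mathbf Y$.

Because the full likelihood can be costly, Liang and Yu [9] replaced it by a product of bivariate likelihoods, and Chen, Cao and Bu [5] worked with characteristic functions. Chen and Cao [4] used only the marginal laws of one-dimensional linear projections. Their main result [4, Theorem 3.1] concerns Gaussian $\mathbf X$. If for each $k$ one takes the projection most correlated with $X_k$, then the resulting estimator has the same limit law as the maximum likelihood estimator (MLE). Their proof obtains a sandwich covariance from the theory of M-estimators. It evaluates the two matrices in the sandwich and the Fisher information through Gaussian fourth moments, and then checks a matrix identity. We know of no other proof in the literature.

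This paper proves the theorem by solving for the estimator, in two steps. First, with $I$ projections and $I$ unknown variances, the model can reproduce every projected sample variance, and doing so maximizes every marginal likelihood. Second, the projection most correlated with $X_k$ is $E[X_k|\mathbf Y]$, so its centered square is proportional to the $k$th score. Matching the variances thus amounts to one exact step of Fisher scoring from the true parameter.

The ingredients are classical. The expression of a score as a conditional expectation is Fisher's identity [7], familiar from the EM algorithm [6]. Equating squared predictors of random effects to their expectations is a standard device for variance components [8]. The linear equations that we reach are those of Rao's locally best quadratic estimator [11] and of Anderson's scoring method [1]. The latter is the work closest to ours: it deduces efficiency from a theorem on generalized least squares, and Section 3.3 follows its idea of inserting a consistent estimate into the coefficients. Fully efficient composite likelihoods are studied in [10, 13], where the criterion of [13] still rests on the sandwich limit theory. Our contribution is to recognize that the estimator of [4] solves these linear equations exactly, and to draw a direct proof from this. No result of the papers just cited is assumed.

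Section 2 sets out the model and the estimator. Sections 3.1 and 3.2 prove the theorem. Section 3.3 treats estimated projections and, for completeness, derives the classical limit law of the MLE. Section 4 concludes.

Throughout, $A^k$ is the $k$th column of $A$, $P_n$ denotes the sample average, and $\hat\Sigma=P_n\mathbf Y\mathbf Y^T$. The true parameter is $\theta$ and a candidate value is $t$. We write $E_t$ for expectation under $t$, and $E=E_\theta$. The symbols $\to_d$ and $\to_p$ denote convergence in distribution and in probability. An estimator may be given any value on samples for which its defining optimum is not attained.

## 2. Method of one-dimensional projections

### 2.1. The model and identifiability

Let $\Omega=(0,\infty)^I$. In the Gaussian tomography model with parameter $t\in\Omega$, the components of $\mathbf X$ in (1) satisfy $X_i\sim\mathcal N(0,t_i)$. Hence

$$\mathbf Y\sim\mathcal N(0,\Sigma(t)),\qquad \Sigma(t)=A\,\mathrm{diag}(t)A^T .$$

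We take $\theta\in\Omega$ and $A$ of rank $J$, and put $\Sigma=\Sigma(\theta)$. Both conditions are implicit in [4], where the design involves $\Sigma^{-1}$ and a correlation with each $X_k$.

Since $t\mapsto\Sigma(t)$ is linear and $\Omega$ is open, $\theta$ is identifiable if and only if

$$\Sigma(u)=0\ \text{ implies }\ u=0,\qquad u\in\mathbb R^I. \tag{2}$$

In that case no column of $A$ vanishes.

### 2.2. Parameter estimation

Let $b=(b_1,\ldots,b_I)$ be nonzero directions in $\mathbb R^J$. The 1D-projection estimator $\hat\theta_b$ of [4] maximizes the product of the marginal likelihoods of the $b_k^T\mathbf Y$, with the directions held fixed. Equivalently, it minimizes

$$\sum_{k=1}^I\left\{\log\big(b_k^T\Sigma(t)b_k\big)+\frac{b_k^T\hat\Sigma b_k}{b_k^T\Sigma(t)b_k}\right\} \tag{3}$$

over $t\in\Omega$. Rescaling a direction only adds a constant to (3).

**Lemma 2.1.** *If the linear equations*

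$$b_k^T\Sigma(t)b_k=b_k^T\hat\Sigma b_k,\qquad k=1,\ldots,I, \tag{4}$$

*have a solution in $\Omega$, then their solutions in $\Omega$ are exactly the minimizers of (3).*

*Proof.* For $m>0$, the function $\log v+m/v$ of $v>0$ has its unique minimum at $v=m$. Thus (4) says that every term of (3) is at its minimum. □

## 3. Optimal design for the Gaussian tomography model

Put $\beta_k=\Sigma^{-1}A^k$. Since $cov(\mathbf Y,X_k)=\theta_kA^k$, Gaussian regression gives

$$E[X_k|\mathbf Y]=\theta_k\,\beta_k^T\mathbf Y. \tag{5}$$

By the Cauchy–Schwarz inequality, this is the projection most correlated with $X_k$. Up to scale, the $\beta_k$ are the directions in equation (9) of [4]. We write $\hat\theta_{1D}=\hat\theta_\beta$.

### 3.1. The score function

Let $s=(s_1,\ldots,s_I)^T$ be the score of $\mathbf Y$ at $\theta$, that is, the gradient in $t$ of its log density at $t=\theta$. Let $\mathcal I_F=E[ss^T]$ be the Fisher information.

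**Lemma 3.1.** *Suppose that (2) holds. Then $\mathcal I_F$ is invertible, and*

$$s_k=\tfrac12\big\{(\beta_k^T\mathbf Y)^2-\beta_k^T\Sigma\beta_k\big\},\qquad k=1,\ldots,I, \tag{6}$$

$$E_t\,s=\mathcal I_F(t-\theta),\qquad t\in\Omega. \tag{7}$$

*Proof.* Let $g$ be measurable and of at most polynomial growth. Write $E_tg(\mathbf Y)$ as a Gaussian integral, first over $\mathbf Y$ and then over $\mathbf X$, and differentiate under the integral sign. This gives

$$\frac{\partial}{\partial t_k}E_tg(\mathbf Y)\Big|_{t=\theta}=E[g(\mathbf Y)s_k]=E\left[g(\mathbf Y)\,\frac{X_k^2-\theta_k}{2\theta_k^2}\right]. \tag{8}$$

As $g$ is arbitrary, $s_k=(E[X_k^2|\mathbf Y]-\theta_k)/(2\theta_k^2)$. A Gaussian conditional variance is nonrandom, so by (5), $s_k$ is $\frac12(\beta_k^T\mathbf Y)^2$ plus a constant. The constant is determined by $Es_k=0$, which proves (6).

By (6), $E_ts$ is affine in $t$ and vanishes at $\theta$. By (8) with $g=s_j$, its Jacobian is $\mathcal I_F$. This proves (7).

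Finally, if $\mathcal I_Fu=0$, then $u^Ts=0$ almost surely. Applying (8) to the entries of $\mathbf Y\mathbf Y^T$ gives $\Sigma(u)=E[\mathbf Y\mathbf Y^T(u^Ts)]=0$, and so $u=0$ by (2). □

### 3.2. Optimal projections

We can now prove the theorem of Chen and Cao, together with an exact formula for their estimator.

**Theorem 3.1.** *In the Gaussian tomography model, let $\theta$ be identifiable and let the projections be chosen by the maximum correlation rule. Then, almost surely for all large $n$, the minimizer of (3) is unique and equals*

$$\hat\theta_{1D}=\theta+\mathcal I_F^{-1}P_ns. \tag{9}$$

*Consequently $\hat\theta_{1D}$ is asymptotically efficient:*

$$\sqrt n(\hat\theta_{1D}-\theta)\to_d\mathcal N(0,\mathcal I_F^{-1}). \tag{10}$$

*Proof.* By (6), the equations (4) with $b=\beta$ read $E_ts=P_ns$. By (7), this is the system $\mathcal I_F(t-\theta)=P_ns$, whose only solution is the right side of (9). Since $P_ns\to0$ almost surely, the solution eventually lies in $\Omega$, and Lemma 2.1 gives (9). The central limit theorem gives $\sqrt nP_ns\to_d\mathcal N(0,\mathcal I_F)$, and (10) follows. □

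The limit in (10) is the classical limit law of the MLE. If that law is taken as known, as it is in [4], the proof ends here. It is also derived in Theorem 3.2(b) below.

**Remark.** The right side of (9) solves (4), so it depends on $\theta$ only through the directions. By (7) it is unbiased under every $t\in\Omega$, and its covariance under $\theta$ is $\mathcal I_F^{-1}/n$. It therefore attains the Cramér–Rao bound at $\theta$ for every sample size, in agreement with [11]. It differs from $\hat\theta_{1D}$ only when one of its coordinates fails to be positive.

### 3.3. Comparison with estimated projections and the MLE

In practice the directions must be estimated, for example by $\hat\Sigma^{-1}A^k$. It is stated in [4], for a compact parameter set and with the verification omitted, that efficiency is preserved. Lemma 2.1 proves this without compactness. It also covers the MLE, which turns out to be a 1D-projection estimator with estimated directions.

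**Theorem 3.2.** *Assume the conditions of Theorem 3.1.*

*(a) If the directions $b_k$ depend on the data and $b_k\to_p\beta_k$ for each $k$, then $\sqrt n(\hat\theta_b-\hat\theta_{1D})\to_p0$.*

*(b) Almost surely the MLE over $\Omega$ exists for all large $n$. Moreover $\sqrt n(\hat\theta_{MLE}-\hat\theta_{1D})\to_p0$.*

*In particular, both estimators have the limit law (10).*

*Proof.* (a) Subtracting $b_k^T\Sigma b_k$ from both sides of (4) gives

$$\sum_{i=1}^I(b_k^TA^i)^2(t_i-\theta_i)=b_k^T(\hat\Sigma-\Sigma)b_k,\qquad k=1,\ldots,I.$$

At $b=\beta$ the coefficient matrix is $2\mathcal I_F$, by (6) and (7). Hence for $b$ near $\beta$ there is a unique solution $\theta+L_b(\hat\Sigma-\Sigma)$, where the linear map $L_b$ is continuous in $b$. Since $\sqrt n(\hat\Sigma-\Sigma)$ is bounded in probability, this solution lies in $\Omega$ with probability tending to one. By Lemma 2.1 we then have, with probability tending to one,

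$$\sqrt n(\hat\theta_b-\hat\theta_{1D})=(L_b-L_\beta)\big(\sqrt n(\hat\Sigma-\Sigma)\big),$$

and the right side tends to zero in probability.

(b) We first check existence and consistency by the usual eigenvalue argument (compare [14, Section 3.2]). Work on the almost sure event that $\hat\Sigma\to\Sigma$, with $n$ so large that $\hat\Sigma$ is nonsingular. Maximizing the likelihood amounts to minimizing

$$D_n(t)=\sum_{j=1}^J(\rho_j-1-\log\rho_j),$$

where the $\rho_j$ are the eigenvalues of $\hat\Sigma^{1/2}\Sigma(t)^{-1}\hat\Sigma^{1/2}$. The function $x-1-\log x$ is nonnegative, and it is bounded away from zero outside each neighborhood of 1. Since $D_n(\theta)\to0$, all the $\rho_j$ tend to 1 uniformly on

$$C_n=\{t\in\Omega:D_n(t)\le D_n(\theta)\}.$$

Thus $\Sigma(t)\to\Sigma$, and by (2) $t\to\theta$, uniformly on $C_n$. For large $n$, the set $C_n$ is therefore a nonempty closed subset of a compact ball in $\Omega$. So the MLE exists, and any choice of it converges to $\theta$.

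Since $\Omega$ is open, the average score at $\hat\theta_{MLE}$ vanishes. Formula (6) holds at every point of $\Omega$. Used at $\hat\theta_{MLE}$, it shows that $t=\hat\theta_{MLE}$ solves (4) for the directions $b_k=\Sigma(\hat\theta_{MLE})^{-1}A^k$. These directions converge to $\beta_k$, so the solution is eventually unique and $\hat\theta_{MLE}=\hat\theta_b$ by Lemma 2.1. Now apply (a). □

## 4. Conclusion and future work

The maximum correlation rule is efficient because it selects the conditional means of the hidden components, whose centered squares are proportional to the scores. With one projection per parameter, the marginal likelihoods fit the averages of these scores exactly. This gives the closed form (9), from which the theorem of [4] follows by the central limit theorem.

The argument applies to any real matrix $A$ of full row rank satisfying (2). Fisher's identity also holds for non-Gaussian models, but there a score need not be a function of a single projection. It would be useful to bound the resulting loss of efficiency for the delay models simulated in [4].
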